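# Minimum Age of Information under Power Constraints: The LP Bound Is Generically Exponentially Tight When Bandwidth Scales with Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller collects updates from $N$ sensors over independent finite-state Markov channels. At most $M$ sensors may transmit in a slot, and each has its own average power budget. Tang, Wang, Song and Song bounded the minimum average Age of Information (AoI) from below by a linear program (LP), and proposed a truncated policy with a stated gap of $O(1/\sqrt N)$. We show that the minimum AoI is typically within $e^{-cN}$ of the LP value. We assume that transition probabilities are bounded away from zero and that budgets lie in a fixed positive interval. The exponential bound then holds whenever the sensor parameters have a limiting density and $N/M$ tends to a finite non-integer limit greater than one. It also holds for almost every finite set of channel laws, with arbitrary budgets, at all but an arbitrarily small fraction of bandwidths. No stability or global attractor condition is assumed, and every power budget is met. For identical sensors, we give conditions under which the exponential order is exact, a bandwidth is exceptional, or truncation loses $\Omega(1/\sqrt N)$ in age or power.

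## I. Introduction

A monitor served by battery-powered sensors faces two scarcities. Each sensor prefers to wait for a channel state in which transmission is cheap. The shared band, however, may be full when that state arrives. Tang, Wang, Song and Song [1] asked how small the average AoI of such a network can be, and how to schedule so as to approach that minimum.

Their method imposes the bandwidth limit only on average, solves the resulting LP, and refuses surplus requests at random. The number of requests fluctuates by about $\sqrt N$, which suggests that the hard limit must cost about $1/\sqrt N$ per sensor.

We show that this cost can almost always be avoided, and that the power budgets supply the means. A sensor that spends exactly its budget must usually toss a coin in some state. At the LP prices, both outcomes of the toss are equally good. The controller can therefore overrule a few coins in each slot and keep the load constant.

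Two difficulties arise. Overruling a coin changes later requests, and the resulting corrections may grow without bound. It also changes the power used by that sensor, and there are $N$ budgets to respect. Our contributions are as follows, all in the model of Section III with $M$ of order $N$.

- We attach a transfer function to each coin. For almost every channel law, the transfer functions of a sensor with at least two coins have no common zero in the closed unit disc (Theorem 1).
- When the transfer functions of the limiting population have no common zero there, we construct a feasible policy within $e^{-cN}$ of the LP value (Theorem 2). All sensors may be different.
- We deduce the exponential bound for almost every population and most bandwidths (Theorem 3, the main result).
- For identical sensors, we prove converse bounds under explicit conditions on the LP solution (Theorem 4).

Section II discusses earlier work and Section III gives the model. Section IV studies one sensor and Section V the network. Section VI contains the converse bounds, and Section VII concludes. Proofs are in the appendices.

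*Notations:* $\mathbf 1$ is the all-one vector, $\mathbf e_q$ is a coordinate vector, and $\mathbb D$ is the closed complex unit disc. We write $y(f)$ for the integral of $f$ against $y$. Null sets and densities refer to Lebesgue measure. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

## II. Related Work

AoI was introduced in [3]. The model, the LP and the threshold structure used here come from [1], which extends the i.i.d. model of [2]. Relaxation followed by truncation was later applied to energy harvesting sensors [4]. Asymptotic optimality of index scheduling without power budgets is studied in [5]. We do not rely on the gap estimate of [1].

The relaxation goes back to Whittle [6] and Weber and Weiss [7]. For identical restless arms, Gast, Gaujal and Yan [8] proved an exponential gap under non-degeneracy and a global attractor condition. They showed how a randomizing state can absorb fluctuations. Hong, Xie, Chen and Wang [9] replaced the attractor condition by local stability. They also proved an $\Omega(1/\sqrt N)$ gap to the LP for a class of unstable instances. The $O(1/N)$ result of [10] permits several randomizing states, but assumes identical arms and local stability. For fully heterogeneous arms, Zhang, Hong and Wang [11] obtain $O(1/\sqrt N)$.

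These bandit results have no individual long-run constraints. To our knowledge, no exponential average-cost bound was known for a fully heterogeneous population. Here we also prove the required stability property for almost every instance.

Several tools are borrowed. Virtual arm states appear in [12]. Steering a population of randomized devices through a transfer function appears in demand dispatch [13]. Stable inversion by a Bézout identity is classical [14]. Our correction of power errors is a form of the error feedback used in sigma-delta quantization.

## III. System Model and Problem Formulation

### A. Network Model

The channels $q_n(t)\in\{1,\dots,Q\}$, $Q\ge2$, are independent stationary Markov chains with transition matrices $\mathbf P_n$. Transmission in state $q$ always succeeds and uses power $\omega(q)\in(0,\omega_{\max}]$. Sensor $n$ has budget $\mathcal E_n$, and its *type* is $(\mathbf P_n,\mathcal E_n)$.

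Throughout, all entries of $\mathbf P_n$ are at least $p_0>0$, and $\mathcal E_n\in[\mathcal E_0,\mathcal E_1]$ with $\mathcal E_0>0$. The quantities $Q,\omega,p_0,\mathcal E_0,\mathcal E_1$ are fixed.

### B. Age of Information

Let $u_n(t)\in\{0,1\}$ indicate a transmission. Ages start at one. We have $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise.

### C. Problem Formulation

A policy knows the types and may use the past, the current channel states and private randomness.

**Problem 1.** Minimize
$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E\,x_n(t)$$
subject to $\sum_nu_n(t)\le M$ almost surely in every slot, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[u_n(t)\omega(q_n(t))]\le\mathcal E_n\quad\text{for every }n.$$

Let $J^*$ be the infimum. Let $J_R\le J^*$ be the infimum when the bandwidth limit is imposed only on the expected long-run average.

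## IV. Sensor-Level Analysis

### A. The Linear Program

Cap the age at a large integer $X$. An *occupation measure* is a stationary distribution $y$ of the triple $\sigma=(x,q,a)$ of capped age, channel state and action, under some stationary policy. These measures form a polytope. Write $\bar x(y)$, $r(y)$ and $E(y)$ for the means of $x$, $a$ and $a\omega(q)$. The LP is
$$\min\sum_n\bar x(y_n)\quad\text{s.t.}\quad\sum_nr(y_n)\le M,\qquad E(y_n)\le\mathcal E_n\ \ \forall n.\tag{1}$$

A *threshold vector* $\tau\in[1,X]^Q$ transmits in state $(x,q)$ with probability
$$\xi_{x,q}=\min\{1,(x+1-\tau_q)^+\}.$$
Call $i$ a *tie* if $\tau_i$ is not an integer. A coin is then tossed in state $s_i=(\lfloor\tau_i\rfloor,i)$. A *rounding* of $\tau$ rounds each non-integer coordinate up or down.

Let $K$ be the induced kernel on triples. Since $\mathbf P$ is positive, $K$ has one recurrent class. Its stationary law $y_{\mathbf P,\tau}$ is continuous in $(\mathbf P,\tau)$ and determines $\tau$. If $i$ is a tie, staying in channel state $i$ produces cycles of lengths $\lfloor\tau_i\rfloor$ and $\lfloor\tau_i\rfloor+1$. Hence $K$ is then aperiodic, and both $(s_i,0)$ and $(s_i,1)$ have positive mass.

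The next lemma is the threshold structure of [1], with the uniformity we need.

**Lemma 1.** Given $\theta_0>0$, there is $X$, independent of $N$ and the types, such that the following hold for $M\ge\theta_0N$.

1. The value of (1) is $NJ_R$, and every optimal solution has the form $y_n=y_{\mathbf P_n,\tau_n}$.
2. Let $W,\lambda_n\ge0$ be optimal multipliers. The minimizers of $\bar x+Wr+\lambda_nE$ are given by the thresholds in a box $\prod_q[m_q,m_q']$, with integers $m_q\le m_q'\le m_q+1$.
3. The minimizers of $\bar x+Wr$ are given by a box $[m,m']^Q$ of this form that depends only on $W$. If $W=0$, then $m=m'=1$.

The proof is in Appendix A.

### B. The Response to an Overruled Coin

Let $\mathsf a(x,q,a)=a$. The *response* of a tie $i$ is
$$G(z)=\sum_{k\ge0}g(k)z^k,\qquad g(k)=K^k\mathsf a(s_i,1)-K^k\mathsf a(s_i,0).$$
Thus $g(k)$ is the effect of changing one coin on the transmission probability $k$ slots later. We have $g(0)=1$. By aperiodicity, $G$ is rational with no pole in $\mathbb D$.

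**Definition 1.** A set of pairs $(\mathbf P,\tau)$ is *steerable* if, for every $z\in\mathbb D$, some tie of some member has $G(z)\ne0$. We apply the term to a single pair in the same way.

One tie need not suffice. For a channel that moves cyclically through five states and $\tau=(3/2,3,3,3,1)$, the response is $1-z^2+z^3$. This is negative at $z=-0.9$, so nearby positive matrices also give a zero inside the disc.

**Lemma 2.** Let $\mathbf P$ be positive and let $\tau$ have a tie.

1. If $|\tau_q-m|<1$ for one integer $m$ and all $q$, then $(\mathbf P,\tau)$ is steerable.
2. If $\mathbf P$ has identical rows, then $(\mathbf P,\tau)$ is steerable.
3. For each fixed $z\in\mathbb D$, only a null set of matrices $\mathbf P$ admit such a $\tau$ with all its responses vanishing at $z$.

**Definition 2.** A positive stochastic matrix $\mathbf P$ is *regular* if $(\mathbf P,\tau)$ is steerable for every $\tau\in[1,\infty)^Q$ that has either

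- at least two ties, or
- exactly one tie whose two roundings use equal average power.

**Theorem 1.** Almost every stochastic matrix is regular. So is every positive matrix with identical rows, that is, every i.i.d. channel.

Both statements are proved in Appendix B.

## V. Multi-Sensor Scheduling

### A. A Policy with Constant Load

Consider networks with $N\to\infty$ and $M\ge\theta_0N$. Fix optimal solutions $y_n^*=y_{\mathbf P_n,\tau_n^*}$. Suppose the empirical law of $(\mathbf P_n,\tau_n^*)$ converges weakly to a law with steerable support.

By compactness of $\mathbb D$, there are finitely many support points, each with a selected tie, whose responses $G_1,\dots,G_\ell$ have no common zero in $\mathbb D$. Call them *anchors*. A point may be repeated with different ties. From now on, $s_j$ and $g_j$ denote the coin state and response coefficients of anchor $j$.

The greatest common divisor of the numerators of the $G_j$ has no zero in $\mathbb D$. Euclid's algorithm therefore gives real rational functions $B_j(z)=\sum_kb_j(k)z^k$, without poles in $\mathbb D$, such that
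$$\sum_jG_j(z)B_j(z)=1.\tag{2}$$

Put $\beta=\sum_j\|b_j\|_1$. Choose $\eta,\kappa>0$ and $\varrho<1$ so that, for all parameters within $2\eta$ of anchor $j$,
$$y(s_j,0),\,y(s_j,1)\ge\kappa,\qquad\|K^k(\sigma,\cdot)-y\|_1\le C\varrho^k,\qquad\sum_k\sup|g(k)-g_j(k)|\le\frac1{2\beta}.\tag{3}$$
The supremum is over this neighborhood. The second condition is possible because some power of the anchor's kernel contracts total variation, and this persists nearby. The third follows by dominated convergence.

For some $\alpha>0$ and all large $N$, choose disjoint groups $\mathcal G_j$ of $\lceil\alpha N\rceil$ sensors within $\eta$ of anchor $j$. These are the *buffer* sensors. Set
$$\rho=\sum_nr(y_n^*),\qquad M_t=\lfloor\rho(t+1)\rfloor-\lfloor\rho t\rfloor\le M.$$

Time is divided into *frames* of $H=\lceil T^{1/4}\rceil$ *epochs*, each of $T$ slots. Appendix C chooses $T$ and a small constant $\varepsilon$. Let $C_1=22\beta/(\kappa\alpha)$.

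**Algorithm 1.** Each sensor keeps a virtual age, initially drawn from $y_n^*$ conditionally on its channel state. At the start of a frame, set $y_n=y_n^*$.

1. **Propose.** In every slot, each sensor draws an action from the threshold policy of $y_n$, using its virtual age. Let $R_t$ be the number of proposed transmissions. Virtual ages follow these actions, after any flips made in step 3.

2. **Warm up.** The first $N$ slots of an epoch are *fallback* slots. In a fallback slot, only sensor $1+(t\bmod N)$ actually transmits.

3. **Correct the load.** In each other slot, compute
$$w_t=M_t-R_t+\sum_j\sum_{k\ge1}g_j(k)v_j(t-k),\qquad v_j(t)=\sum_{k\ge0}b_j(k)w_{t-k}.\tag{4}$$
Both sequences are taken to be zero until the current warm-up ends. By (2) and $g_j(0)=1$, we have $\sum_jv_j(t)=M_t-R_t$. Round the $v_j(t)$ up or down to integers $\bar v_j$ with the same sum. Group $j$ has two *pools*, its members at $(s_j,0)$ and its members at $(s_j,1)$. Flip $|\bar v_j|$ uniformly chosen actions, in the first pool if $\bar v_j>0$ and in the second otherwise. Carry out the resulting $M_t$ transmissions.

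4. **Repay.** At the end of an epoch, let $D_n$ be the net number of upward flips of $n\in\mathcal G_j$. With $K_n$ the kernel just used, set
$$y_n\leftarrow y_n^*-\frac{D_n}T\psi_n,\qquad\psi_n=\sum_{k\ge0}\big[K_n^k((s_j,1),\cdot)-K_n^k((s_j,0),\cdot)\big].\tag{5}$$

5. **Abort.** Before flipping, check that $|w_t|\le10\varepsilon N$ and that every pool has at least $\kappa\alpha N/2$ members. Before repaying, check that every $|D_n|\le C_1\varepsilon T$. If a check fails, use fallback slots for the rest of the frame, with no further flips or repayments.

An exponentially small fraction of frames, specified in Appendix C, consists entirely of fallback slots.

The filters in (4) are rational and so have finite recursions. Once the constants are fixed, a slot takes $O(N)$ arithmetic operations and random draws.

**Theorem 2.** Under the assumptions of this subsection, there is $c>0$ such that, for all large $N$, Algorithm 1 is feasible for Problem 1 and has
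$$J\le J_R+e^{-cN}.$$
The same bound is achievable without steerability if $\rho\le M-\delta N$ for a fixed $\delta>0$.

The proof is in Appendix C.

### B. The Minimum Age of a Typical Network

**Theorem 3.** In the model of Section III, the bound
$$0\le J^*-J_R\le e^{-cN}\tag{6}$$
holds for some $c>0$ and all large $N$ in each of the following cases.

**(a) Fully heterogeneous sensors.** The empirical law of the types converges weakly to a law with a density, and $M/N\to\theta\in(0,1)$, where $1/\theta$ is not an integer.

**(b) Arbitrary budgets.** The channel matrices belong to a fixed finite set of regular matrices. For any fixed $\delta>0$, (6) holds for all but $\delta N$ values of $M\in\{1,\dots,N\}$. The constant $c$ and the required size of $N$ are uniform over the budgets and the assignment of matrices.

**(c) An arbitrary common channel law.** All sensors have the same positive matrix, regular or not. The empirical law of the budgets converges to a law with support $[\mathcal E_0,\mathcal E_1]$, where $\mathcal E_1>\omega_{\max}$. For any fixed $\delta>0$, (6) holds for all but $\delta N$ values of $M$.

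Case (a) applies almost surely to types sampled independently from a density. Case (b) includes identical sensors, and all i.i.d. channels.

The proof is in Appendix D. Informally, a binding power budget supplies one tie. In (a), the responses of these ties vary across sensors and cannot share a zero. In (b), a binding bandwidth limit supplies a second tie, and Theorem 1 applies.

## VI. Converse Bounds and Comparison with Truncation

Consider identical sensors with budget $\mathcal E$, and let $M=\theta N$ with $\theta$ fixed. Then (1) reduces to a single-sensor LP. Fix an optimal threshold vector $\tau$ and optimal multipliers $W,\lambda$.

The truncated policy of [1] generates requests by applying $\tau$ to the true ages. When there are more than $M$ requests, it accepts a uniformly random subset of size $M$. Let $\bar E(\pi)$ denote the upper long-run expected power per sensor.

**Theorem 4.** Suppose $W>0$. For all large $N$:

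1. If $\max_q\tau_q-\min_q\tau_q>2$, then $J^*-J_R\ge e^{-CN}$.
2. If $\tau$ is the only minimizer of $\bar x+Wr+\lambda E$ and its coordinates are not all equal, then $J^*-J_R\ge c/\sqrt N$.
3. If $\tau$ has a tie, the truncated policy satisfies
$$J-J_R+\lambda(\bar E-\mathcal E)\ge c/\sqrt N.$$

The proof is in Appendix E.

For examples, take two equally likely i.i.d. states with $\omega=(1,3)$. The gain from transmitting at age $x$, before paying $W+\lambda\omega(q)$, solves
$$\Gamma(x)=x+\mathbb E_q\min\{W+\lambda\omega(q),\Gamma(x+1)\}-\mathbb E_q\min\{W+\lambda\omega(q),\Gamma(1)\}.$$

- Let $(\theta,\mathcal E)=(16/29,19/29)$. The prices $(W,\lambda)=(1/4,4/3)$ give $\Gamma(1),\Gamma(2),\Gamma(3)=7/4,13/4,17/4$. The vector $\tau=(1,7/2)$ is optimal at these prices and meets both constraints with equality. Lemma 2 and Theorems 2 and 4 give $J^*-J_R=e^{-\Theta(N)}$. Truncation exceeds either the optimal age or the budget by $\Omega(1/\sqrt N)$.
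- Let $(\theta,\mathcal E)=(2/3,1)$. The prices $W=\lambda=1/2$ give $\Gamma(1),\Gamma(2)=4/3,7/3$. The unique minimizer is $\tau=(1,2)$, which meets both constraints with equality. The gap is $\Omega(1/\sqrt N)$, so some bandwidths must be excluded in Theorem 3(b).

## VII. Conclusions

When bandwidth is proportional to network size, the LP of [1] determines the minimum AoI of a typical power-constrained network up to an exponentially small error. The coins needed to meet individual budgets provide enough control to hold the load constant.

The result is asymptotic. Its exponent is not explicit, and the policy uses exponentially long accounting frames. We have not determined the best exponent or treated $M=o(N)$.

## Appendix A: Proof of Lemma 1

For a policy feasible in the relaxed problem, any limit point of its expected empirical laws of capped triples is feasible in (1). Hence (1) is at most $NJ_R$.

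We first bound the multipliers independently of $X$. Let $L=\lceil2\max\{1/\theta_0,\omega_{\max}/\mathcal E_0\}\rceil$ and $X\ge L$. Let $\gamma_n$ be the minimum of $\bar x+Wr+\lambda_nE$. Transmitting every $L$ slots shows that
$$\gamma_n\le L+W\theta_0/2+\lambda_n\mathcal E_n/2.$$
Strong duality gives $\sum_n(\gamma_n-\lambda_n\mathcal E_n)-WM\ge0$, so $W\le2L/\theta_0$. Complementary slackness gives $\gamma_n-\lambda_n\mathcal E_n=\bar x(y_n)+Wr(y_n)\ge0$, so $\lambda_n\le4L/\mathcal E_0$.

The capped decision process is finite and communicating. Its average-cost optimality equation therefore has a solution $V$ that is a limit of normalized discounted value functions [15]. Value iteration shows that $V(x+1,q)\ge V(x,q)+1$ for $x<X$. The advantage of transmitting is
$$\sum_{q'}P_{qq'}\big[V(\min\{x+1,X\},q')-V(1,q')\big]-W-\lambda_n\omega(q).$$
It is strictly increasing for $x\le X-1$. It is positive for $x\ge X-1$ once $X>2+2L/\theta_0+4L\omega_{\max}/\mathcal E_0$.

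An occupation measure minimizes the Lagrangian exactly when it uses only minimizing actions in the optimality equation. This proves part 2. Such a measure never idles at the cap, so it is attainable in the uncapped model. This proves part 1.

With no price on power, $V$ depends on neither $q$ nor $\mathbf P$. If also $W=0$, the advantage is always positive. This proves part 3. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

### A. An Identity at a Common Zero

Suppose $\tau$ has a tie and all its responses vanish at $z\in\mathbb D$. Put $\mathbf B=z\mathbf P$.

Let $\pi_k^{x,q}$ be the probability of transmitting in slot $k$, given channel state $q$ in slot 0 and age $x+1$ in slot 1. For $x\ge0$, define
$$h_x(q)=\sum_{k\ge1}z^k(\pi_k^{x,q}-\pi_k^{0,q}),\qquad\tilde h_x(q)=\xi_{x,q}+(1-\xi_{x,q})h_x(q).$$
The series converge absolutely by aperiodicity, and $\mathbf h_0=\tilde{\mathbf h}_0=0$. Conditioning on slot 1 gives
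$$\mathbf h_x=\mathbf B(\tilde{\mathbf h}_{x+1}-\tilde{\mathbf h}_1).$$

The response of tie $i$ is $1-h_{\lfloor\tau_i\rfloor}(i)$. Thus $h=\tilde h=1$ in every coin state. For any rounding $\mathbf m$ of $\tau$, it follows that $\tilde h_x(q)=h_x(q)$ for $x<m_q$, and $\tilde h_x(q)=1$ for $x\ge m_q$.

Set $\mathbf d_x=\tilde{\mathbf h}_{x+1}-\tilde{\mathbf h}_x$ and $\chi_q=1-h_{m_q}(q)$. Let $\Pi_x$ project onto the coordinates with $m_q>x$. Since $\mathbf h_{x+1}-\mathbf h_x=\mathbf B\mathbf d_{x+1}$, we obtain
$$\mathbf d_x=\Pi_x\mathbf B\mathbf d_{x+1}+\sum_{q:\,m_q=x+1}\chi_q\mathbf e_q.$$
The $\mathbf d_x$ vanish for large $x$ and sum to $\mathbf 1$. Unrolling the recursion gives
$$\mathbf 1=\sum_q\chi_q\mathbf c_q(\mathbf B),\qquad\mathbf c_q(\mathbf B)=\sum_{x=0}^{m_q-1}(\Pi_x\mathbf B)\cdots(\Pi_{m_q-2}\mathbf B)\mathbf e_q.\tag{7}$$
An empty product is the identity. For $\mathbf m=\lfloor\tau\rfloor$, we have $\chi_i=0$ at every tie $i$.

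### B. Proof of Lemma 2

*Part 1.* Suppose there is a common zero, and use the rounding $m\mathbf 1$. Then (7) reads $\sum_{k<m}\mathbf B^k\boldsymbol\chi=\mathbf 1$.

On the quotient by the span of $\mathbf 1$, the spectral radius of $\mathbf B$ is less than one. Hence $\sum_{k<m}\mathbf B^k$ is invertible there, and $\boldsymbol\chi$ is a nonzero multiple of $\mathbf 1$. On the other hand,
$$\boldsymbol\chi=\mathbf 1-\mathbf h_m=\mathbf d_{m-1}=\mathbf 1-\tilde{\mathbf h}_{m-1}.$$
A tie $i$ has its coin at age $m$ or $m-1$, so $\chi_i=0$. This is a contradiction.

*Part 2.* Transmissions form a renewal process. Let $f$ be the generating function of the time between them. Let $\tilde f$ be that of the time to the next transmission after idling in $s_i$. Then $G(1-f)=1-\tilde f$.

The coefficient of $z$ in $\tilde f$ is positive, so $\tilde f(z)=1$ has no solution in $\mathbb D$ other than $z=1$. At that point, $G(1)=\tilde f'(1)/f'(1)>0$.

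*Part 3.* By (7), the determinant with columns $\mathbf 1$ and $\mathbf c_q(z\mathbf P)$, $q\ne i$, vanishes for some $\mathbf m$ and $i$. This determinant is a polynomial in $\mathbf P$. At $\mathbf P=\mathbf 1\mathbf e_i^{\mathsf T}$, we have $\mathbf c_q=\mathbf e_q$ for $q\ne i$, so it equals $\pm1$. Its zero set is therefore null. There are countably many pairs $(\mathbf m,i)$. ∎

### C. Proof of Theorem 1

The i.i.d. case is Lemma 2(2).

For integer thresholds $\mathbf m$, the power $E(y_{\mathbf P,\mathbf m})$ is rational in $\mathbf P$. It tends to $\omega(i)/m_i$ along i.i.d. channels concentrating on state $i$. Thus $\mathbf m$ and $\mathbf m+\mathbf e_i$ use equal power only on a null set. It remains to treat two ties.

Fix $\mathbf m=\lfloor\tau\rfloor$ and ties $i\ne i'$, and let $I$ be the set of the other channel states. At a common zero, (7) expresses $\mathbf 1$ through the $\mathbf c_q$ with $q\in I$. This is impossible if $I$ is empty. Otherwise, both
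$$F_i(\mathbf B)=\det\big[\mathbf c_q(\mathbf B)_p-\mathbf c_q(\mathbf B)_i\big]_{p,q\in I}$$
and the analogous $F_{i'}$ vanish at $z\mathbf P$.

Regard these as polynomials on the space $\mathcal L$ of complex matrices with equal row sums. We show that they are coprime.

The degree of $F_i$ is at most $\sum_{q\in I}(m_q-1)$. This degree is attained on the scalar matrices, because
$$F_i(z\mathbf I)=\prod_{q\in I}(1+z+\dots+z^{m_q-1}).$$
A nonconstant common factor $\Phi$ would therefore remain nonconstant on that line. It would vanish at $\zeta\mathbf I$ for a root of unity $\zeta\ne1$, with $S=\{q\in I:\zeta^{m_q}=1\}$ nonempty.

Expand at $\mathbf B=\zeta(\mathbf I+\mathbf A)$. For $q\in I\setminus S$, the constant term of $\mathbf c_q$ is a nonzero multiple of $\mathbf e_q$. For $q\in S$, the constant term is zero. Replacing one factor at a time in (7) shows that the linear term of the $p$th entry is $\mu_{pq}A_{pq}$, where
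$$\mu_{pq}=\sum_{k=1}^{\min\{m_p,m_q-1\}}\sum_{x=1}^k\zeta^{-x}=\frac1{\zeta-1}\sum_{k=1}^{\min\{m_p,m_q-1\}}(1-\zeta^{-k}).$$
The last sum has positive real part, so $\mu_{pq}\ne0$. The lowest-order homogeneous part of $F_i$ is thus a nonzero multiple of
$$\det[\mu_{pq}A_{pq}-\mu_{iq}A_{iq}]_{p,q\in S}.\tag{8}$$

The entries of $\mathbf A$ in the columns $S$ are independent coordinates on $\mathcal L$, since column $i$ can equalize the row sums. Hence (8) is a determinant of independent linear forms, and is irreducible. It involves row $i$ of $\mathbf A$ but not row $i'$. For $F_{i'}$ the reverse holds, so the two lowest-order parts are coprime. But the lowest-order part of $\Phi$ is nonconstant and divides both. This contradiction proves that $F_i$ and $F_{i'}$ are coprime.

Their common zero set consequently has dimension at most $\dim\mathcal L-2$. A zero of a response has $z\ne0$, so $\mathbf P$ is recovered by dividing $\mathbf B$ by its row sum. The image under this rational map has dimension at most $\dim\mathcal L-2$. The matrices with row sum one form an affine space of dimension $\dim\mathcal L-1$. The exceptional $\mathbf P$ therefore lie in a proper algebraic subset, whose real points are null. Take the countable union over $\mathbf m,i,i'$. ∎

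## Appendix C: Proof of Theorem 2

Let $\sigma_n(t)$ and $\sigma_n'(t)$ be the virtual triples before and after flipping. Within an epoch, conditionally on the past, the $\sigma_n(t+1)$ are independent with laws $K_n(\sigma_n'(t),\cdot)$.

**Step 1: the algorithm is well defined.** When the checks pass, $|\bar v_j|\le10\beta\varepsilon N+1$. For small $\varepsilon$, the pools are large enough.

Fix $n\in\mathcal G_j$. Varying only its coin at $s_j$ produces the segment of occupation measures between $y^0$ and $y^1$, for which that coin is always 0 and always 1, respectively. For an interior point $y_n$, the signed measure $(y^1-y_n)(\mathbf I-K_n)$ is a positive multiple of the difference of the point masses at $(s_j,1)$ and $(s_j,0)$. Summing against powers of $K_n$ shows that $\psi_n$ is parallel to the segment.

By (3), $\psi_n$ is bounded, and both endpoints are at distance at least $\kappa$ from $y_n^*$. For small $\varepsilon$, (5) therefore stays on the segment and keeps the threshold within $\eta$ of $\tau_n^*$. Thus (3) holds in every epoch.

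**Step 2: concentration.** Let $t$ be a slot after the warm-up, and let $0\le f\le1$. Telescoping from the start of the epoch gives
$$\sum_{n\in\mathcal G_j}f(\sigma_n(t))=\sum_{n\in\mathcal G_j}y_n(f)+Z+\sum_{\text{flips }(n,t'),\ t'<t}\pm\big[K_n^{t-t'}f(s_j,1)-K_n^{t-t'}f(s_j,0)\big]+O(N\varrho^N).\tag{9}$$
Here the flips are those of group $j$ in this epoch. The term $Z$ sums the martingale differences
$$K_n^{t-t'}f(\sigma_n(t'))-K_n^{t-t'+1}f(\sigma_n'(t'-1)),$$
ordered first by time and then by sensor. They are bounded by $C\varrho^{t-t'}$.

Azuma's inequality gives $|Z|\le\varepsilon N/\ell$ except with probability $2e^{-c_0N}$, where $c_0>0$ does not depend on $T$. We use this for $f=\mathsf a$ and for the indicators of the two pools.

The non-buffer sensors are independent and stationary. By Hoeffding's inequality, their proposal count is within $\varepsilon N$ of its mean, with the same error probability after decreasing $c_0$.

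Next let $\hat y_n$ be the empirical law of $\sigma_n'$ over an epoch. The Poisson equation $\phi-K_n\phi=f-y_n(f)$ has a uniformly bounded solution, because the kernels form a compact family with one recurrent class each. Summing it along the epoch gives
$$T\hat y_n(f)=Ty_n(f)+D_n\psi_n(f)+Z'+O(1).\tag{10}$$
Here $Z'$ is a sum of at most $T$ bounded martingale differences. The flip term is absent for non-buffer sensors. We have $|Z'|\le T^{2/3}$ except with probability $2e^{-cT^{1/3}}$. We use this for the indicator of each triple.

Finally, a sensor's conditional probability of being flipped in a slot is at most $21\beta\varepsilon/(\kappa\alpha)$ for large $N$. Hence $|D_n|\le C_1\varepsilon T$ except with probability $e^{-cT}$.

Take $T=\lceil e^{c_0N/2}\rceil$. Call a frame *good* if all these bounds hold throughout it. Any given frame is bad with probability at most
$$CHTe^{-c_0N}+CHNe^{-cT^{1/3}}\le e^{-cN}.$$

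**Step 3: a good frame is not aborted.** We argue by induction over epochs, maintaining
$$\Big|\sum_nr(y_n)-\rho\Big|\le\varepsilon N.\tag{11}$$
The left side is zero in the first epoch.

Assume (11), and that no abort occurred before slot $t$. Substitute (9), with $f=\mathsf a$, into (4). By (3), the total effect of the flips differs from $\sum_j\sum_{k\ge1}g_j(k)v_j(t-k)$ by at most
$$\sum_j\left(\frac{\|b_j\|_1\max_{t'<t}|w_{t'}|+1}{2\beta}+\|g_j\|_1\right)\le5\varepsilon N+C.$$
The other terms contribute at most $3\varepsilon N+C$. Thus $|w_t|\le10\varepsilon N$ for large $N$.

Equation (9) also shows that each pool has at least $\kappa\alpha N-C\varepsilon N-C$ members, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small enough that this exceeds $\kappa\alpha N/2$ for large $N$. All checks in the epoch then pass.

Index epochs by $l$. Equations (5) and (10) give
$$\hat y_n^{(l)}=y_n^*+y_n^{(l)}-y_n^{(l+1)}+O(T^{-1/3}).\tag{12}$$
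The virtual load equals $M_t$ after the warm-up, so $\sum_nr(\hat y_n^{(l)})=\rho+O(N^2/T)$. By (12), the sum in (11) changes by $O(NT^{-1/3})$ per epoch. Over the frame it changes by $O(NT^{-1/12})$, which closes the induction.

**Step 4: actual age and power.** Equation (12) telescopes. In a good frame, the virtual empirical law of every sensor is therefore $y_n^*+O(T^{-1/4})$.

Every maximal run of fallback slots has length at least $N$. Any $N$ consecutive fallback slots serve every sensor, as do any $X$ consecutive non-fallback slots. Actual ages are thus always $O(N)$.

In an epoch of a good frame, actual and virtual actions agree after $N$ slots, and their ages agree after $N+X$ slots. Including bad frames, the expected average age and power of sensor $n$ in any frame are at most
$$\bar x(y_n^*)+\epsilon_N\quad\text{and}\quad\mathcal E_n+\epsilon_N,\qquad\epsilon_N=e^{-c_1N},$$
for some $c_1>0$.

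Make one frame in every $\lfloor\mathcal E_0/(2\epsilon_N)\rfloor$ a pure fallback frame. For large $N$, each sensor uses average power at most $\mathcal E_0/2$ in such a frame. This removes the excess $\epsilon_N$ from every budget and adds $O(N\epsilon_N)$ to the age. The bandwidth limit holds by construction.

If $\rho\le M-\delta N$, use no buffers and no flips, and abort when $R_t>M$. Hoeffding's inequality, (10) and Step 4 give the same result. ∎

## Appendix D: Proof of Theorem 3

If a claim failed, there would be a sequence of admissible instances with $N\to\infty$ and gap at least $e^{-o(N)}$. It suffices to find a subsequence on which Theorem 2 applies. We pass to subsequences freely, so that bounded parameters and empirical laws converge.

### A. Sensors with Spare Power

**Claim.** Suppose an optimal solution has at least $\delta_0N$ sensors with $E(y_n)\le\mathcal E_n-\delta_0$, for a fixed $\delta_0>0$. Suppose their mean rate $\bar r$ tends to a number that is not the reciprocal of an integer. Then Theorem 2 applies to some optimal solution.

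These sensors have $\lambda_n=0$. By Lemma 1(3), their rates lie in $[1/m',1/m]$. Hence $m'=m+1$, and $1/\bar r$ converges to a point of $(m,m+1)$.

With $\nu=\min\{1,\delta_0/\omega_{\max}\}$, replace each of their measures by
$$(1-\nu)y_n+\nu\,y_{\mathbf P_n,\bar r^{-1}\mathbf 1}.$$
The second measure has rate $\bar r$ and minimizes the same Lagrangian. The replacement preserves the total rate, feasibility and optimality. All limit points of the new thresholds lie in $(m,m+1)^Q$. Lemma 2(1) gives a steerable point in the limiting support, which proves the claim.

### B. Case (a)

Let $\Lambda$ be the limiting law of $(\mathbf P_n,\mathcal E_n,\tau_n)$.

Suppose first that $E(y_{\mathbf P,\tau})=\mathcal E$ has positive $\Lambda$-probability. Since the type has a density, $\mathcal E$ almost surely differs from the power of every integer threshold vector. Thus $\tau$ has a tie with positive probability.

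Fix $z\in\mathbb D$. By Lemma 2(3), almost every point with a tie has a response that is nonzero at $z$. Some such point lies in the support. As $z$ was arbitrary, the support is steerable.

Otherwise, $E<\mathcal E$ almost surely. For small $\delta_0$, the fraction of sensors with spare power above $\delta_0$ is then eventually as close to one as we wish. If $W=0$, they would all have rate one, contradicting $\theta<1$. So $W>0$ and the total rate is $M$. Their mean rate is therefore as close to $\theta$ as we wish, and the claim applies.

### C. The Excluded Bandwidths in Cases (b) and (c)

Take $\theta_0=\delta/2$ in Lemma 1. For each channel matrix, LP duality shows that
$$\min\{\bar x(y):r(y)\le r,\ E(y)\le\mathcal E\}$$
is a maximum of finitely many affine functions of $(r,\mathcal E)$. The value of (1), as a function of real $M\ge0$, is the infimal convolution of these functions in $r$. Its slopes therefore belong to a fixed finite set. It has a bounded number of breakpoints, among which we count zero.

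Exclude all $M<\theta_0N$ and all $M$ within $\delta'N$ of a breakpoint. For a small fixed $\delta'$ and large $N$, at most $\delta N$ integers are excluded.

A remaining $M$ lies inside a maximal linear piece $[M^-,M^+]$ of slope $-W$. If $W=0$, a solution at $M^-$ is also optimal at $M$, and the last sentence of Theorem 2 applies.

Suppose $W>0$, and take optimal solutions $y^\pm$ at $M^\pm$. Their total rates are $M^\pm\le N$. The mixture
$$y=\nu y^++(1-\nu)y^-,\qquad\nu=\frac{M-M^-}{M^+-M^-}\in[\delta',1-\delta'],$$
is optimal at $M$. Write $y_n=y_{\mathbf P_n,\tau_n}$. At least $\delta'N$ sensors satisfy
$$r(y_n^+)-r(y_n^-)\ge\delta'.\tag{13}$$

### D. Case (b)

Choose a point satisfying (13) in the support of the limiting law of $(\mathbf P_n,\mathcal E_n,\tau_n,y_n^+,y_n^-)$.

If this point has spare power, so do the nearby sensors, which form a positive fraction. For them, $y_n^+$ and $y_n^-$ both minimize $\bar x+Wr$. By (13), the rates $r(y_n)$ stay away from both ends of $[1/(m+1),1/m]$. The claim applies.

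Otherwise, $E(y^+)=E(y^-)=\mathcal E$ at this point. The two measures are distinct and use only actions allowed by $\tau$, so $\tau$ has a tie. If it has exactly one, both measures lie on the segment between its roundings, and power is constant on that segment. Regularity therefore makes $(\mathbf P,\tau)$ steerable, whether it has one tie or more.

### E. Case (c)

We may take $W$ constant along the sequence. Each of $y_n,y_n^+,y_n^-$ minimizes $\bar x+Wr$ subject to sensor $n$'s budget. Conversely, any collection of such minimizers has total rate in $[M^-,M^+]$. Thus $y_n^+$ has the largest rate among these minimizers, and $y_n^-$ has the smallest. Let $m,m'$ be as in Lemma 1(3).

If $m'=m+1$, consider the sensors with budget above $(\omega_{\max}+\mathcal E_1)/2$. They form a positive fraction and have spare power. They also have $r(y_n^+)=1/m$ and $r(y_n^-)=1/(m+1)$. The claim applies.

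If $m'=m$, the unique unconstrained minimizer is $y^\circ=y_{\mathbf P,m\mathbf 1}$. Its power is below $\mathcal E_1$. It is above $\mathcal E_0$, since otherwise $y^+=y^-$.

For every $\mathcal E\in[\mathcal E_0,E(y^\circ))$, the limiting support contains a point with that budget. By continuity of the LP value, its measure is a constrained minimizer. As $\mathcal E\uparrow E(y^\circ)$, uniqueness forces its threshold vector to tend to $m\mathbf 1$. The budget prevents it from equaling $m\mathbf 1$. Lemma 2(1) now gives a steerable support point. ∎

## Appendix E: Proof of Theorem 4

Call an action *wrong* if it is not a minimizer in the optimality equation of Appendix A. Let $Y_t$ be the number of wrong actions in slot $t$, plus the unused bandwidth $M-\sum_nu_n(t)$. Let $\bar Y$ be the upper time average of $\mathbb EY_t$.

Each wrong action has Lagrangian cost bounded below by a positive constant, and each unused unit of bandwidth costs $W$. Summing the optimality equation over sensors and time therefore gives
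$$J-J_R+\lambda(\bar E-\mathcal E)\ge c\bar Y/N\tag{14}$$
for every policy obeying the bandwidth limit. For feasible policies, the power term is nonpositive.

We also use a standard anticoncentration bound. If $R$ is a sum of independent indicators, $k$ of which have means in a fixed compact subset of $(0,1)$, then
$$\mathbb E|R-M|\ge c\sqrt k.\tag{15}$$
It follows by conditioning on the other indicators and comparing second and fourth moments.

*Part 1.* Two of the intervals $[m_q,m_q']$ in Lemma 1 are disjoint, so one of them excludes $1/\theta$. Suppose all channels stay in that state $q$ for $L$ slots. Without wrong actions, each sensor transmits at intervals $m_q$ or $m_q'$. For a large constant $L$, this is incompatible with a total of $\theta NL$ transmissions. Hence some $Y_t\ge1$ in the window. The channel event has probability at least $p_0^{NL}$, and (14) applies.

*Part 2.* Here $\tau$ is integral and every state has one correct action. Let $R_t$ count the sensors whose correct action is to transmit. Then $Y_t\ge|R_t-M|$.

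Put $m=\min_q\tau_q$, and let $k_t$ count the sensors of age $m$. Conditionally on the past, each should transmit with probability in $[p_0,1-p_0]$. By (15),
$$\mathbb EY_t\ge c\,\mathbb E\sqrt{k_t}\ge c\,\mathbb Ek_t/\sqrt N.$$
A sensor that transmits at time $t-m$ has age $m$ at time $t$ unless it takes a wrong action. Thus $k_t\ge M-\sum_{j=1}^mY_{t-j}$. Averaging gives $\bar Y\ge c(M-m\bar Y)/\sqrt N$, so $\bar Y\ge c\sqrt N$.

*Part 3.* Let $i$ be a tie and $m=\lfloor\tau_i\rfloor$. Call a slot *typical* if it starts with at least $c_2N$ sensors at each of the ages $m$ and $m+1$, for a small constant $c_2$.

After transmitting, each sensor independently has probability bounded below of staying in channel state $i$ and making no request for $m$ slots. Markov's inequality bounds the probability of fewer than $M/2$ transmissions in a slot by $2\mathbb EY_t/M$. Together with Hoeffding's inequality, this bounds the expected fraction of atypical slots by $4\bar Y/M+o(1)$. We may assume that this is at most $1/2$, since otherwise $\bar Y\ge cN$.

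In a typical slot, the request count $R_t$ satisfies $\mathbb E|R_t-M|\ge c\sqrt N$ conditionally on the past, by (15). Except with exponentially small probability, at least $cN$ requests come from state $(m+1,i)$, where idling is wrong.

If $R_t<M$, the difference is unused bandwidth. If $R_t>M$, each request is refused with probability at least $(R_t-M)/N$. Hence the conditional mean of $Y_t$ is at least $c\sqrt N$ in every typical slot. Equation (14) completes the proof. ∎
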